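# The large-system limit of weakly coupled POMDPs with memoryless policies is uncomputable, even with two periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weakly coupled partially observable Markov decision process (POMDP) consists of $M$ components run by one decision maker. Over a fixed horizon, relaxations that treat the components one at a time give the optimal history-dependent value of a large system. Cohen and Parmentier sought such relaxations for memoryless policies. We prove that no computable relaxation is asymptotically exact: the limit of the optimal memoryless value per component cannot be approximated by any algorithm. This holds with two periods, identical components and a vacuous linking constraint. With one period the limit is trivial, so the horizon is optimal. Equivalently, the optimal cost of the vector Witsenhausen problem with general finite alphabets is uncomputable. The main ingredient is a rigidity theorem that forces a two-period policy to move data along a graph on the components. We combine it with the undecidability of subgroup tests.

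## 1 Introduction

A fleet of machines, a chain of stores and a panel of patients all consist of components that evolve separately, are seen through noisy signals, and share a decision maker. Cohen and Parmentier [9] model such systems as weakly coupled POMDPs and approach them through two simplifications.

The first is to use *memoryless* policies, which act on the current observations only. For one component, this reduces the problem to a compact integer program. The second is to *decompose* the system, as in Lagrangian and fluid relaxations [1, 3]. For history-dependent policies over a fixed horizon, decomposition becomes exact as $M$ grows, under mild assumptions on the resources [6].

The natural question is whether these simplifications can be combined: which mathematical program gives the memoryless value of a large system? A hierarchy of candidate bounds is proposed in [9]. We show that no program does.

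The difficulty is that a memoryless policy can store information about one component in the state of another. With two periods, this is the information structure of Witsenhausen's problem [18]. Its $M$-component form is known as the vector Witsenhausen problem [12], or as empirical coordination over a point-to-point channel with state [10, 15]. Exact formulas are known in several cases where the first decision is causal in the component index [8, 10]. To our knowledge, the general case has remained open.

Classical undecidability results for POMDPs need an unbounded horizon [17]. Closer to our setting, Li [16] proved that exact solvability in network coding is undecidable. Building on $\mathrm{MIP}^*=\mathrm{RE}$ [14], Bowen, Chapman, Lubotzky and Vidick [4, 5] proved that certain optimization problems over finite permutations cannot be approximated. That theorem has recently been used to show that quantum channel capacity is uncomputable [19]. The capacities of relay, interference and Gaussian networks are also uncomputable; see [20] and the work of Peng and others discussed there.

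We start from the same permutation problem as [19]. The classical capacity results above concern three or more terminals. A two-period system has only one sender, who sees the entire initial state, and one receiver. The obstacle is that the sender can use the system as a digital channel, which erases any trace of how the components are arranged. Our contributions are the following.

1. We prove that the memoryless large-system limit is uncomputable for every horizon $T\ge2$. Hence no computable hierarchy of upper bounds converges to it, and its rate of convergence has no computable bound.
2. We construct a two-period system in which digital communication is incompatible with near-perfect performance. Near-perfect policies must copy data along a graph on the components, with an error bound independent of $M$.
3. We give a two-component example showing that the nonlinear and Lagrangian programs of [9] are not upper bounds on the memoryless value in general.

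Section 2 defines the problem and states the main theorem. Section 3 presents the rigidity theorem, and Section 4 the reduction. The proofs for Sections 3 and 4 are in Appendices A and B.

## 2 Weakly coupled POMDP

### 2.1 Background

A POMDP $\mathcal P=(\mathcal X_S,\mathcal X_O,\mathcal X_A,\mathfrak p,\mathbf r)$ has finite state, observation and action spaces. It is specified by an initial law $p(s)$, emission probabilities $p(o|s)$, transition probabilities $p(s'|s,a)$ and rewards $r(s,a,s')$. All data are rational.

In a weakly coupled POMDP, the components start, emit and move independently given their actions. Their rewards add up, and their actions satisfy a linking constraint $\sum_m\mathbf D^m(a^m)\le\mathbf b$. We only need $M$ copies of one POMDP, with $\mathbf D^m=0$ and $\mathbf b=0$.

A memoryless policy chooses the action vector at time $t\in[T]$ according to a law $\delta^t(\mathbf a|\mathbf o)$, where $\mathbf o$ lists the current observations of all components. Let $v_{\rm ml}(M)$ be the optimal expected total reward over these policies, and $v_{\rm his}(M)$ the optimum over history-dependent policies. The expected reward is affine in each $\delta^t$, so some optimal memoryless policy is deterministic.

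### 2.2 The large-system limit

In this setting $v_{\rm his}(M)=Mv_{\rm his}(1)$. The memoryless value is superadditive, since policies can be run side by side. Fekete's lemma therefore gives
$$v_\infty:=\lim_{M\to\infty}\frac{v_{\rm ml}(M)}M=\sup_M\frac{v_{\rm ml}(M)}M .$$
If $T=1$, then $v_\infty=v_{\rm ml}(1)$.

**Theorem 1.** *There is an algorithm that maps a Turing machine to a POMDP with rewards in $[0,1]$ and to rationals $v_-<v_+$ such that, for $T=2$:*

- *if the machine halts, then $v_\infty\ge v_+$;*
- *if it does not halt, then $v_\infty\le v_-$.*

**Corollary 2.** *Fix $T\ge2$. No algorithm performs any of the following tasks for all POMDPs $\mathcal P$ and all rational $\varepsilon>0$.*

1. *Approximate $v_\infty$ within $\varepsilon$.*
2. *Enumerate rational upper bounds that converge to $v_\infty$.*
3. *Find an $M$ such that $v_{\rm ml}(M)/M\ge v_\infty-\varepsilon$.*

The first item follows from Theorem 1 by appending periods without reward. Each $v_{\rm ml}(M)/M$ is a lower bound computable by enumeration, so an algorithm for either of the other tasks would solve the first. The second item applies to any effective hierarchy of linear, semidefinite, integer or Lagrangian relaxations, whatever its running time.

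### 2.3 Example with two components

A component draws a label uniformly from $\{1,2,3\}$ and displays it at period 1. The first action stores one bit, which is the only observation at period 2. The second action earns $1$ if it names the label. Thus $v_{\rm ml}(1)=2/3$.

With two components, let the four pairs of bits stand for $(1,1)$, $(2,2)$, $(3,3)$ and $(1,2)$. Four pairs of labels are recovered exactly. Each of the other five can be recovered in one coordinate. Hence
$$v_{\rm ml}(2)\ge\frac{13}9>\frac{12}9=2v_{\rm ml}(1).$$

The programs $z_{\rm UB}$ and $z_{\rm LR}$ of [9, Section 4.3] separate over the components here, and both equal $12/9$. So the inequality $v^*_{\rm ml}\le z_{\rm UB}$ stated there fails. Its proof uses a product law for the component states, which a joint policy does not preserve. The example does not affect the linear programming bounds of [9], which bound the history-dependent value.

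## 3 Rigidity of two-period policies

Logarithms are in base 2. We write $H$ for entropy and $I$ for mutual information.

### 3.1 Ports

Fix a large integer $L$ and set
$$\ell=L^2,\qquad Q=2^{2^{L^3}},\qquad n=2^{L^4},\qquad \zeta=1/\log Q,\qquad q=2^{2L}.$$
We use three tables, called the *probe*, the *tag* and the *lock*:
$$f:[Q]\times[n]\to\{0,1\}^L,\qquad h:[Q]^2\times[n]\to\{0,1\},\qquad g:[Q]^2\times[n]\to\{0,1\}^\ell .$$

A *port* $i$ has a uniform random *key* $K_i\in[Q]$. The first decision gives it a named key $Z_i$, an outgoing message $P_i$ and an expected message $P'_i$, all in $[Q]$. The port then draws independent uniform *seeds* $\theta_i,\rho_i\in[n]$ and emits $Y_i=(\theta_i,\alpha_i,\tau_i,\rho_i,\xi_i)$, where
$$\alpha_i=f(Z_i,\theta_i),\qquad \tau_i=h(Z_i,P_i,\theta_i),\qquad \xi_i=g(K_i,Z_i,\rho_i).$$
The second decision files a *report* $(\theta',\alpha',\tau',\rho',\xi')$ at port $i$. The report is *valid* if
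$$\alpha'=f(K_i,\theta'),\qquad \tau'=h(K_i,P'_i,\theta'),\qquad \xi'=g(Z_i,K_i,\rho').$$
If ports $i$ and $j$ name each other's keys and $P'_i=P_j$, then $Y_j$ is a valid report at $i$.

A *guess* is a pair $(\theta,\alpha)\in[n]\times\{0,1\}^L$. It *fits* a key $x$ if $f(x,\theta)=\alpha$.

**Proposition 3.** *For all sufficiently large $L$, there are tables with the following properties.*

**(H1)** *Any $d\le L$ guesses with distinct seeds jointly fit at most a fraction $2^{1-dL}$ of the keys. For each $(z,\rho,\xi)$, at most a fraction $2^{1-\ell}$ of the keys $x$ satisfy $g(z,x,\rho)=\xi$.*

**(H2)** *For a uniform seed, each equality below has probability at most $(1+\zeta)2^{-b}$, where $b$ is the number of bits compared:*

- *$f(z,\theta)=f(\tilde z,\theta)$, for $z\ne\tilde z$;*
- *$g(x,z,\rho)=g(\tilde x,\tilde z,\rho)$, for $(x,z)\ne(\tilde x,\tilde z)$;*
- *$\big(f(z,\theta),h(z,p,\theta),h(z,p',\theta)\big)=\big(f(\tilde z,\theta),h(\tilde z,\tilde p,\theta),h(\tilde z,\tilde p',\theta)\big)$, for $z\ne\tilde z$, $p\ne p'$ and $\tilde p\ne\tilde p'$.*

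**(H3)** *Let $(z_e,p_e,x_e)_{e\in[q]}$ be triples in which the $z_e$ are distinct and differ from all the $x_{e'}$. For all but a fraction $1/L$ of the seeds $\theta$, every map $\Psi$ from $\{0,1\}^{L+1}$ to guesses satisfies*
$$\Big|\,\mathbb P_e\big[\Psi(f(z_e,\theta),h(z_e,p_e,\theta))\text{ fits }x_e\big]-\mathbb P_{e,y}\big[\Psi(y)\text{ fits }x_e\big]\Big|\le\frac1L,$$
*where $e\in[q]$ and $y\in\{0,1\}^{L+1}$ are independent and uniform.*

Such tables can be found by exhaustive search. We fix them from now on.

### 3.2 Valid reports force copying

Consider $N$ ports. Let $\omega=(X,K_1,\dots,K_N)$, where $X$ is an arbitrary finite random variable and all coordinates of $\omega$ are independent. Write $Y_{-i}=(Y_j)_{j\ne i}$.

**Theorem 4.** *There are absolute constants $C,c>0$ such that the following holds for all sufficiently large $L$ and all $N$. Let $Z_i,P_i,P'_i$ be functions of $\omega$, and let the report at $i$ be a function of $Y_{-i}$. Suppose that, on average over $i$, the report is valid with probability at least $1-1/L$. Then there is a random map $\sigma:[N]\to[N]$, jointly distributed with $\omega$, such that*
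$$I(X;\sigma)\le(L+1)N\qquad\text{and}\qquad\frac1N\sum_{i=1}^N\mathbb P\big(P'_i\ne P_{\sigma(i)}\big)\le CL^{-c}.$$

**Probabilistic interpretation.** A valid report discloses about $L$ bits of $K_i$. The locks of the other ports disclose almost nothing about $K_i$, so the probes must be used at full efficiency.

A digital code would achieve this, but it would make $Z_i$ decodable. The lock in a valid report would then disclose about $L^2$ bits of $K_i$, far more than is available. The probes must therefore be both efficient and undecodable, and we show that this forces $Z_{\sigma(i)}=K_i$. The tag then forces the messages to agree.

The bound on $I(X;\sigma)$ is essential. It prevents the policy from first reading long labels $X$ and then linking ports whose messages happen to coincide.

## 4 Undecidability for weakly coupled POMDPs

### 4.1 Subgroup tests

Let $\mathbb F$ be a finitely generated free group and $B_k$ its set of elements of length at most $k$. Let $\mathcal F$ be a family of subsets of $B_k$. In a right action of $\mathbb F$ on a nonempty finite set, call a point $m$ *legal* if $\{w\in B_k:m\cdot w=m\}\in\mathcal F$.

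**Theorem 5** ([4, Theorems 7.3 and 7.4], [5, Theorem 2.31]). *An algorithm maps each Turing machine to such a triple $(\mathbb F,k,\mathcal F)$, with $k\ge1$, and to a rational $\lambda>0$, with the following property. If the machine halts, some finite action has only legal points. Otherwise, at least a fraction $\lambda$ of the points of every finite action are illegal.*

The cited results concern a random choice among finitely many tests on the stabilizer of a point; see also [19, Proposition 2]. The form above follows by calling a point legal when it passes every test of positive probability.

### 4.2 Charts

A *chart* is a map $x$ from $B_{2k}$ to a set of labels such that
$$\operatorname{fix}(x):=\{w\in B_k:x(w)=x(1)\}\in\mathcal F .$$
Its *root label* is $x(1)$. Its *window* at $w\in B_k$ is the map $x_w:u\mapsto x(wu)$ on $B_k$. Put $\gamma=\lambda/(4|B_k|)$.

**Proposition 6.** *If the machine does not halt, every finite family of charts with $\nu$ distinct root labels has at least $(1+\gamma)\nu$ distinct windows.*

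### 4.3 The component

Choose $L$ large enough for Theorem 4 and such that, with $\epsilon=1/(4L)$,
$$2^{\ell|B_k|}\le Q,\qquad |B_k|2^{-\ell}\le\epsilon,\qquad \frac{(L+3)|B_k|}{\ell}+\frac1L+C|B_k|L^{-c}<\frac\gamma{1+\gamma}.\tag{1}$$
Such an $L$ is computable. By the first condition, windows with labels in $\{0,1\}^\ell$ can be encoded as messages. The component has one port for each $w\in B_k\setminus\{1\}$.

- **Period 1.** The state consists of a uniform label $X\in\{0,1\}^\ell$ and the keys of the ports, all independent. It is fully observed. The action specifies the named keys and a map $x:B_{2k}\to\{0,1\}^\ell$. At port $w$, the outgoing message is $x_1$ and the expected message is $x_w$. There is no reward.
- **Period 2.** The state records the previous state and action, the seeds, and an erasure flag for each port. Ports are erased independently with probability $\epsilon$. The observation gives the flags and the outputs of the ports that are not erased. The action files a report at every port.
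- **Reward.** Call the component *admissible* if $x$ is a chart with root label $X$. An admissible component earns the fraction of its ports that are erased and have a valid report. Any other component earns $0$.

The common action space is the product of the two sets of actions, and each period uses its own coordinate. After period 2 the component enters an absorbing state without reward.

**Proposition 7.** *If the machine halts, then $v_{\rm ml}(M)\ge\epsilon(1-2\epsilon)M$ for some $M$. Otherwise, $v_{\rm ml}(M)\le\epsilon(1-4\epsilon)M$ for every $M$.*

Since $v_\infty=\sup_Mv_{\rm ml}(M)/M$, this proves Theorem 1.

## 5 Conclusion

Forgetting the past simplifies the control of one component. In a large system it makes the limiting value uncomputable, as soon as there is one earlier period to forget. An asymptotically exact method must therefore allow memory, restrict how the policy combines components, or assume additional structure.

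Our components are extremely large, and the gap $v_+-v_-$ depends on the instance. The theorem does not contradict the good numerical behavior reported in [9]. It leaves open whether the limit is computable for small alphabets or for maintenance models with monotone deterioration.

## Appendix A. Proofs of Section 3

Throughout, $L$ is sufficiently large and the constants in $O(\cdot)$ are absolute.

### A.1 Proof of Proposition 3

Draw all table entries independently and uniformly.

Each requirement in (H1) bounds a binomial variable by twice its mean. There are $Q$ trials, with success probability at least $2^{-\ell}$. By Chernoff's bound, the requirement fails with probability at most $\exp(-Q2^{-\ell}/3)$. There are at most $Q^2$ requirements.

Each of the at most $3Q^6$ requirements in (H2) fails with probability at most $\exp(-\zeta^2n2^{-\ell}/3)$. Here $\zeta^2n2^{-\ell}=2^{L^4-2L^3-L^2}$ is much larger than $\log Q$.

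Property (H3) is a form of non-malleability, and we use the probabilistic method as in [7]. Fix the triples and condition on the rows $f(x_e,\cdot)$. The pairs $(f(z_e,\theta),h(z_e,p_e,\theta))$ remain independent and uniform. By Hoeffding's inequality and a union bound over $\Psi$, a given seed is exceptional with probability at most
$$2(n2^L)^{2^{L+1}}\exp(-2q/L^2)\le\exp(-q/L^2).$$
These events are independent across seeds. So more than $n/L$ seeds are exceptional with probability at most $2^n\exp(-qn/L^3)$. There are at most $Q^{3q}$ families of triples.

All three union bounds tend to zero as $L\to\infty$. ∎

### A.2 Preliminary lemmas

**Lemma 8.** *Let $K$ be uniform on a finite set. Suppose that $K$ always lies in a subset of density $2^{-\Delta}$ determined by $(U,W)$. Then $\mathbb E\Delta\le I(K;U)+H(W)$.*

*Proof.* We have $\mathbb E\Delta\le H(K)-H(K|U,W)\le I(K;U)+H(W)$. ∎

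Suppose that $U$ determines $d\le L$ guesses, and let $\nu$ be the number of distinct ones that fit a uniform key $K$. Distinct fitting guesses have distinct seeds. Letting $W$ record which guesses fit, (H1) gives
$$L\,\mathbb E\nu\le I(K;U)+d+1.\tag{2}$$
Write $p(K|U)$ for the conditional probability of the realized key. Given $U$, at most $\sqrt Q$ keys have probability above $Q^{-1/2}$. Hence
$$\mathbb P\big(p(K|U)>Q^{-1/2}\big)\le2\zeta\,(I(K;U)+1).\tag{3}$$
Finally, let $R\subseteq[N]$, and let $U$ consist of seeds independent of $\omega$ together with $b$ further bits. Since the keys are independent,
$$\sum_{i\notin R}I(K_i;U,K_R)\le I(K_{[N]\setminus R};U\mid K_R)\le b.\tag{4}$$

The next statement is a form of the leftover hash lemma [13].

**Lemma 9.** *Let $(W,U)$ be independent of a uniform seed $\vartheta$. Let $K$ be a function of $W$, let $E$ be an event determined by $(W,U)$, and let $\phi=\phi(W,\vartheta)\in\{0,1\}^b$. Suppose that any two values of $W$ that can occur on $E$ and have different $K$ give the same $\phi$ with probability at most $(1+3\zeta)2^{-b}$. With $\beta=\mathbb P(p(K|U)>2^{-t})$,*
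$$\mathbb P(E)\,\big(b-H(\phi\mid U,\vartheta,E)\big)\le\beta b+6\zeta+2^{b-t+1}.$$

*Proof.* Let $E'=E\cap\{p(K|U)\le2^{-t}\}$ and $p_u=\mathbb P(E'|U=u)$. Given $u$ and $E'$, two independent samples of $W$ have the same $K$ with probability at most $2^{-t}/p_u$. Entropy is at least minus the logarithm of the collision probability, so Jensen's inequality gives
$$H(\phi\mid u,\vartheta,E')\ge-\log\big((1+3\zeta)2^{-b}+2^{-t}/p_u\big)\ge b-6\zeta-2^{b-t+1}/p_u .$$
Multiply by $p_u$ and average over $u$. Conclude using $\mathbb P(E')\ge\mathbb P(E)-\beta$ and
$$\mathbb P(E)H(\phi|U,\vartheta,E)\ge\mathbb P(E')H(\phi|U,\vartheta,E').\qquad∎$$

We also need a many-valued analogue of the Friedgut–Kalai–Naor theorem [11]. Let $F$ be a finite-valued function of independent variables $\theta_1,\dots,\theta_N$, and let $\mathbf e_F$ be the indicator vector of its value. For $A\subseteq[N]$, let $w_A$ be the squared norm of the $A$-component in the Efron–Stein decomposition of $\mathbf e_F$. Then $\sum_Aw_A=1$. If the variables outside $D$ are resampled, $F$ is unchanged with probability $s(D)=\sum_{A\subseteq D}w_A$.

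**Lemma 10.** *Let $\eta=\sum_{|A|\ne1}w_A$. There are an index $J$ and a function $\psi$ such that $\mathbb P(F\ne\psi(\theta_J))=O(\eta)$.*

*Proof.* We may assume that $\eta$ is below a small absolute constant. Fix $D$ and write $F=F(x,y)$, where $x$ collects the variables in $D$. For independent $x,x',y,y'$, the integer vector
$$\mathbf e_{F(x,y)}+\mathbf e_{F(x',y')}-\mathbf e_{F(x,y')}-\mathbf e_{F(x',y)}$$
has expected squared norm at most $4\eta$. Except with probability $5\eta$, it vanishes and $F(x,y)\ne F(x',y')$. In that case the $2\times2$ array of values has constant rows or constant columns, but not both.

Let $\chi$ be the indicator of constant rows. Outside the exceptional event, $\chi$ can be read from any single row or column. Thus resampling any one of the four variables changes $\chi$ with probability $O(\eta)$. The Efron–Stein inequality gives $\operatorname{Var}\chi=O(\eta)$. Hence $s(D)=\mathbb E\chi+O(\eta)$ is within $O(\eta)$ of $0$ or of $1$.

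Along $D=\emptyset,[1],\dots,[N]$, the quantity $s(D)$ goes from $w_\emptyset$ to $1$. Some step $J$ therefore increases it by $1-O(\eta)$. This increase is at most $w_{\{J\}}+\eta$, so $s(\{J\})\ge1-O(\eta)$. Take $\psi(\theta_J)$ to be the most likely value of $F$ given $\theta_J$. ∎

### A.3 The locks say little about other ports

Write $\Pi_i=(\theta_i,\alpha_i,\tau_i)$ and $\Xi_i=(\rho_i,\xi_i)$. Let $\Pi^0$ be a second copy of $\Pi$, generated from the same $\omega$ with fresh seeds.

**Lemma 11.** *There is a set $R\subseteq[N]$ of size $O(N/L)$ such that, both for $U=\Pi$ and for $U=(\Pi,\Pi^0)$,*
$$\sum_{i\notin R}I(K_i;\Xi_{-i}\mid U,K_R)=O(N/L).$$

*Proof.* We differentiate with respect to the fraction of revealed keys, as in the area theorem of coding theory [2]. Put each port in $R$ independently with probability $a\le1/2$. All entropies in this proof are conditional on the seeds $\rho$, which are independent of $(\omega,U)$, and are averaged over $R$.

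Set $U_i=(U,\xi_{-i},K_{R\setminus i})$ and
$$G(a)=\frac1NI(K_R;\xi|U),\quad A(a)=\frac1N\sum_iI(K_i;\xi_{-i}|U,K_{R\setminus i}),\quad B(a)=\frac1N\sum_iI(K_i;\xi_i|U_i).$$
The function $G$ is a polynomial in $a$. Differentiating and using the chain rule,
$$G'(a)=\frac1N\sum_iI(K_i;\xi\mid U,K_{R\setminus i})=A(a)+B(a).$$

By (4), $(1-a)\sum_iI(K_i;U_i)=O(\ell N)$. Apply Lemma 9 to $\xi_i$, with key $K_i$ and $t=\frac12\log Q$. By (H2) and (3),
$$\frac1N\sum_i\big(\ell-H(\xi_i|U_i)\big)\le\kappa,$$
where $\kappa$ is an absolute constant times $\ell^2\zeta$. Since port $i$ belongs to $R$ with probability $a$,
$$G(a)\le\frac1N\sum_i\big(\ell-H(\xi_i\mid U,\xi_{-i},K_R)\big)\le\kappa+aB(a).$$

Eliminating $B$ gives $(G(a)/a)'\ge A(a)/a-\kappa/a^2$. Since $0\le G\le\ell$,
$$\int_\kappa^{1/2}\frac{A(a)}a\,da\le2\ell+1 .$$
The interval $[\kappa,1/L]$ has logarithmic length of order $L^3$. It therefore contains an $a$ at which the sum of the two functions $A$, one for each choice of $U$, is $O(1/L)$. At this $a$, the expectation of $|R|$ plus the two sums in the statement is $O(N/L)$. Choose $R$ attaining at most this expectation. ∎

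### A.4 Proof of Theorem 4

Call a quantity *small* if it is $O(L^{-c})$ for some absolute $c>0$. Probabilities that depend on a port $i$ are averaged over $i$. An event holds *almost always* if its average failure probability is small.

Fix $R$ as in Lemma 11. Its ports form a fraction $O(1/L)$ of all ports, and we count them as failures. By (4) and Lemma 11,
$$\sum_{i\notin R}I(K_i;\Pi,\Xi_{-i},K_R)\le LN+O(N),\qquad\sum_{i\notin R}I(K_i;\Pi,\Pi^0,\Xi_{-i},K_R)\le2LN+O(N).\tag{5}$$

**Step 1. The reported guess can be computed without the locks.**

Let $V_i(\Pi)$ be the guess most likely to fit $K_i$ given $(\Pi,K_R)$. We suppress its dependence on $K_R$.

Resample $\Xi_{-i}$ from its conditional law given $(\Pi,K_R)$. By Lemma 11 and Pinsker's inequality, the reported guess $(\theta',\alpha')$ still fits $K_i$ almost always. By optimality, so does $V_i(\Pi)$.

Apply (2) and the first bound in (5) to $V_i(\Pi)$ and the actual reported guess. The average number of distinct fitting guesses is at most $1+O(1/L)$. Hence the reported guess equals $V_i(\Pi)$ almost always.

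**Step 2. Fresh seeds give a different guess.**

For each $i$, let $\mathcal L_i$ be a list of at most $2^{\ell/2}$ keys determined by $(\Pi,\Pi^0,K_R)$. Suppose that $Z_i\in\mathcal L_i$ and that the report at $i$ is valid. By (H1), the reported lock confines $K_i$ to a set of density at most $2^{1-\ell/2}$, determined by $(\Pi,\Pi^0,\Xi_{-i},K_R)$. Lemma 8, the second bound in (5) and the validity assumption give
$$\sum_i\mathbb P(Z_i\in\mathcal L_i)=O(N/L).$$

Reveal the $2N$ pairs (seed, probe value) of $\Pi$ and $\Pi^0$ one at a time. Apply Lemma 9 to each, with key $Z_i$ and $t=\ell/2$, conditioning on $K_R$ and the earlier pairs. The list bound shows that the total entropy deficit is $O(N)$. The tags add only $2N$ bits. Thus $H(\Pi,\Pi^0|K_R)$ is within $O(N)$ of the logarithm of the size of its alphabet.

It follows that any disjoint collections $\mathcal C_1,\mathcal C_2,\mathcal C_3$ of the $2N$ variables $\Pi_i,\Pi^0_i$ satisfy
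$$I(\mathcal C_1;\mathcal C_2\mid\mathcal C_3,K_R)=O(N).\tag{6}$$

Now let $\Pi',\Pi''$ be any two random vectors of the same form as $\Pi$, jointly distributed with $\omega$. Let $E$ be the set of $i\notin R$ for which $V_i(\Pi')=V_i(\Pi'')$ and this guess fits $K_i$. Let $W$ record $E$ and these guesses.

By (H1) and Lemma 8, $H(W|K_R)\ge(L-1)\mathbb E|E|$. Given $K_R$ and either one of $\Pi',\Pi''$, the variable $W$ has entropy at most $N$. Hence
$$(L-1)\,\mathbb E|E|\le I(\Pi';\Pi''\mid K_R)+2N.\tag{7}$$
By (6) and (7), $V_i(\Pi)\ne V_i(\Pi^0)$ almost always.

**Step 3. Each guess depends on a single seed.**

Let $D$ be an independent uniform subset of $[N]$. Let $\Pi'$ agree with $\Pi$ on $D$ and with $\Pi^0$ elsewhere. Apart from seeds, the pair $(\Pi,\Pi')$ contains $\frac32(L+1)N$ bits on average. By (2) and (4), the average number of distinct fitting guesses among $V_i(\Pi)$ and $V_i(\Pi')$ is at most $\frac32+O(1/L)$. Both fit almost always. So they coincide with probability at least $\frac12$ minus a small quantity.

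For fixed $(i,\omega)$, regard $V_i(\Pi)$ as a function of the seeds $\theta$, with weights $w_A$ as in Lemma 10. The probability of coincidence is
$$\sum_A2^{-|A|}w_A\le\frac12+\frac{w_\emptyset}2-\frac14\sum_{|A|\ge2}w_A .$$
By Step 2, the average of $w_\emptyset$ is small. Hence so is the average of $\sum_{|A|\ne1}w_A$. Lemma 10 gives an index $J_i=J_i(\omega)$ and a function $\psi_{i,\omega}$ such that
$$V_i(\Pi)=\psi_{i,\omega}(\theta_{J_i})\quad\text{almost always.}\tag{8}$$
By Step 2 again, $\psi_{i,\omega}$ almost always takes different values at two independent seeds.

**Step 4. The index can be recovered from the outputs.**

Let $\tilde\omega$ be a conditionally independent copy of $\omega$ given $(\Pi,K_R)$, and put $\tilde J_i=J_i(\tilde\omega)$. Generate $\tilde\Pi^0$ from $\tilde\omega$ with fresh seeds. Let $\Pi''$ agree with $\tilde\Pi^0$ on $D$ and with $\Pi$ elsewhere.

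The vectors $\Pi^0$ and $\tilde\Pi^0$ are independent given $(\Pi,K_R)$. Moreover, $(\Pi,\tilde\Pi^0,K_R)$ has the same law as $(\Pi,\Pi^0,K_R)$. For each fixed $D$, the chain rule and (6) therefore give
$$I(\Pi';\Pi''|K_R)\le I(\Pi';\Pi_{D^c}|K_R)+I(\Pi_D;\tilde\Pi^0_D\mid\Pi_{D^c},K_R)=O(N).$$
By (7), $V_i(\Pi')\ne V_i(\Pi'')$ almost always.

On the other hand, suppose that $J_i\in D$ and $\tilde J_i\notin D$. Then (8) gives $V_i(\Pi')=V_i(\Pi)=V_i(\Pi'')$, outside an event of small probability. This configuration has probability $\frac14\mathbb P(J_i\ne\tilde J_i)$. Hence $J_i=\tilde J_i$ almost always.

Define $\sigma(i)$ as the most likely value of $J_i$ given $(\Pi^0,K_R)$. The largest mass of a distribution is at least its collision probability, so $\sigma(i)=J_i$ almost always. Also,
$$I(X;\sigma)\le I(X;\Pi^0,K_R)\le(L+1)N .$$
The seeds of $Y$ are independent of $(\omega,\Pi^0)$, and hence of $(\omega,\sigma)$.

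**Step 5. The keys agree.**

Write $j=\sigma(i)$ and $U=(\Pi^0,K_R,\Pi_{-j})$. Then $U$ determines $j$ and the map $\Pi_j\mapsto V_i(\Pi)$. By (4), the average of $I(K_i;U)$ is $O(L)$.

Draw $\theta_j$ independently $d$ times, keeping $\omega$ and $U$ fixed. This produces guesses $V^1,\dots,V^d$. By Steps 1, 3 and 4, there is a small $\delta\ge1/L$ such that each guess fails to fit $K_i$ with probability at most $\delta$, and any two coincide with probability at most $\delta$. Take $d=\lceil\delta^{-1/2}\rceil\le L$. Consider the events
$$E_1=\{p(Z_j|U)>2^{-6L}\},\qquad E_2=E_1^c\cap\{Z_j\ne K_i\}.$$

On $E_1$, the guesses are determined by $U$, the $d$ seeds, the $d$ tags and the rank of $Z_j$ in a list of at most $2^{6L}$ keys. Let $W$ record whether $E_1$ occurs and, if it does, the rank, the tags and which guesses fit. Then $H(W)\le6L+2d+1$. Lemma 8 and (H1) give
$$L\,\big(d\,\mathbb P(E_1)-d^2\delta\big)\le O(L),$$
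so $\mathbb P(E_1)$ is small.

For $E_2$, let $\tilde K$ be a conditionally independent copy of $K_i$ given $(U,\mathbf 1_{E_2})$. It is uniform, and $I(\tilde K;V^1,\dots,V^d)\le I(K_i;U)+1$. By (2),
$$L\,\big(d\,\mathbb P(V^1\text{ fits }\tilde K)-d^2\delta\big)\le O(L).$$
So $V^1$ fits $\tilde K$ with small probability.

Condition on $E_2$ and on a value $u$ of $U$ with $\mathbb P(E_2|u)\ge2^{-L}$. Every value of $Z_j$ now has probability at most $2^{-5L}$, and $Z_j\ne K_i$. Hence $q$ independent copies of $(Z_j,P_j,K_i)$ satisfy the hypothesis of (H3), except with probability at most $2q^22^{-5L}=2^{1-L}$.

Average (H3) over these copies and over the seed. The probability that $V^1$ fits $K_i$ changes by $O(1/L)$ when $(\alpha_j,\tau_j)$ is replaced by independent uniform bits. The same argument applies to $(Z_j,P_j,\tilde K)$. After the replacement the two probabilities are equal, because $K_i$ and $\tilde K$ have the same conditional law. The remaining values of $u$ contribute at most $2^{-L}$. Therefore
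$$\mathbb P(E_2,\ V^1\text{ fits }K_i)\le\mathbb P(V^1\text{ fits }\tilde K)+O(1/L).$$
Thus $\mathbb P(E_2)$ is small, and $Z_{\sigma(i)}=K_i$ almost always.

**Step 6. The messages agree.**

The three guesses $V_i(\Pi^0)$, $V_i(\Pi)$ and $(\theta_j,\alpha_j)$ are determined by $(\Pi,\Pi^0,K_R)$, and all fit $K_i$ almost always. By (2) and (4), they include on average at most $2+O(1/L)$ distinct fitting guesses. The first differs from the second almost always, and from the third except with probability $1/n$. Hence the second and third coincide almost always. By Step 1, the reported seed $\theta'$ is almost always $\theta_j$.

Now put $U=(\Pi^0,K_R,Y_{-j})$ and $\tau^*=h(K_i,P'_i,\theta_j)$. The reported tag is determined by $(U,Y_j)$ and almost always equals $\tau^*$. By Fano's inequality, $H(\tau^*|U,Y_j)$ is small on average.

Let $E=\{Z_j=K_i,\ P_j\ne P'_i\}$. Apply Lemma 9 on $E$ to $\phi=(\alpha_j,\tau_j,\tau^*,\xi_j)$, with seed $(\theta_j,\rho_j)$, key $K_i$ and $t=\frac12\log Q$. The collision hypothesis follows from the last two items of (H2). By (3) and (4), the average of $\beta$ is $O(\ell\zeta)$.

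The coordinates of $\phi$ other than $\tau^*$ account for all but one of its bits. Hence $\mathbb P(E)\big(1-H(\tau^*|U,Y_j,E)\big)$ is small. Since
$$\mathbb P(E)\,H(\tau^*|U,Y_j,E)\le H(\tau^*|U,Y_j),$$
the probability of $E$ is small. With Step 5, this gives $P'_i=P_{\sigma(i)}$ almost always. ∎

## Appendix B. Proofs of Section 4

*Proof of Proposition 6.* Let $\mathcal W$ be the set of windows, and suppose that $\nu\ge1$ and $|\mathcal W|<(1+\gamma)\nu$. The *center* of a window $y$ is $y(1)$. Call a window *regular* if no other window has the same center. There are at least $\nu$ centers, so at most $2\gamma\nu$ windows are not regular.

For each generator $s$, draw an arrow $y\to y'$ when both windows are regular, $y(s)=y'(1)$ and $y'(s^{-1})=y(1)$. These arrows form a partial injection. Extending it to a permutation for each $s$ defines an action of $\mathbb F$ on $\mathcal W$.

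Keep one chart for each root label. For fixed $w\in B_k$, the map $x\mapsto x_w$ is injective on these charts, because $x_w(w^{-1})=x(1)$. So all but at most $2\gamma|B_k|\nu$ of them have only regular windows.

For such a chart, induction on the length of $w$ gives $x_1\cdot w=x_w$ for all $w\in B_k$. By regularity, $x_w=x_1$ exactly when $w\in\operatorname{fix}(x)$. Hence $x_1$ is a legal point. The fraction of legal points is thus at least
$$\frac{1-2\gamma|B_k|}{1+\gamma}\ge1-3\gamma|B_k|>1-\lambda,$$
which contradicts Theorem 5. ∎

*Proof of Proposition 7.* Suppose first that the machine halts, and take an action on $[M]$ with only legal points. Pair port $(m,w)$ with port $(m\cdot w,w^{-1})$. These ports are distinct because $w\ne w^{-1}$.

At period 1, let each port name its partner's key, and set $x^m(u)=X_{m\cdot u}$. Each port then expects its partner's outgoing message. Component $m$ is admissible unless $X_{m\cdot w}=X_m$ for some $w\in B_k$ with $m\cdot w\ne m$. This has probability at most $|B_k|2^{-\ell}\le\epsilon$.

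At period 2, report the partner's output whenever it is not erased. The expected reward per component is at least $\epsilon(1-\epsilon)^2\ge\epsilon(1-2\epsilon)$.

Suppose now that the machine does not halt, and that a deterministic memoryless policy earns more than $\epsilon(1-1/L)M$. There are $N=(|B_k|-1)M$ ports.

Given that port $i$ is erased, its report depends only on $Y_{-i}$ and on the other flags, which are independent of everything else. For each $i$, fix those flags to maximize the probability that its component is admissible and its report is valid. The average of these probabilities exceeds $1-1/L$. Theorem 4, applied with $X=(X_1,\dots,X_M)$, gives a map $\sigma$.

Let $\mathcal G$ be the set of admissible components all of whose ports satisfy $P'_i=P_{\sigma(i)}$. Then
$$\mathbb E\big[M-|\mathcal G|\big]\le M/L+C|B_k|L^{-c}M .$$

We now give a short description of $X$ given $\sigma$. First specify $\mathcal G$ and the sets $\operatorname{fix}(x^m)$ for $m\in\mathcal G$, using at most $(1+|B_k|)M$ bits. These data determine an equivalence relation on $[M]\times B_{2k}$, generated by the following rules for $m\in\mathcal G$:

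- $(m,w)\sim(m,1)$ for $w\in\operatorname{fix}(x^m)$;
- $(m,wu)\sim(m',u)$ for $w\in B_k\setminus\{1\}$ and $u\in B_k$, where $m'$ is the component containing port $\sigma(m,w)$.

Equivalent positions carry the same label. Let $\bar x^m(u)$ be the class of $(m,u)$. For $m\in\mathcal G$ we have $\operatorname{fix}(\bar x^m)=\operatorname{fix}(x^m)$, so $\bar x^m$ is a chart whose labels are classes. Each of its windows is one of the $M$ maps $\bar x^{m'}_1$. By Proposition 6, the positions $(m,1)$ with $m\in\mathcal G$ lie in at most $M/(1+\gamma)$ classes.

To finish describing $X$, give one $\ell$-bit label for each of these classes and one for each component outside $\mathcal G$. Thus
$$\ell M=I(X;\sigma)+H(X|\sigma)\le(L+3)|B_k|M+\ell M\Big(\frac1{1+\gamma}+\frac1L+C|B_k|L^{-c}\Big).$$
This contradicts (1). Hence $v_{\rm ml}(M)\le\epsilon(1-1/L)M=\epsilon(1-4\epsilon)M$ for every $M$. ∎
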